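\documentclass[10pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage{microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hL}{\hat{L}_{m,q}}
\newcommand{\hth}{\hat{\theta}_{m,q}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}

\title{\textbf{An Elementary Proof of the Finite-Sample Rate\\
for the Subsampled Huber-Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}

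\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Mittal and Chauhan: the
importance-weighted Huber-Lasso on $m\gtrsim s\log p$ subsampled observations
has error $O(\sqrt{s\log p/m})$. We bound the curvature of the loss from below
by \emph{affine} functions of the direction, which commute with Maurey's random
sparsification. Scalar Chernoff bounds and a union bound then suffice. The proof
uses no contraction principle, chaining, concentration of suprema, or
localization of the estimator. The printed theorem is false in two respects,
as we show by counterexamples: its eigenvalue constant must be taken over the
Lasso cone, and its failure probability cannot in general be below
$n^{-C\sqrt m}$. With these two corrections we prove it for the original
penalty level, with the constant $12$ improved to $3/2$, and for sampling
probabilities that may depend on the data and are bounded only from below.
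\end{abstract}

\section{Introduction}

Subsampling makes robust sparse regression cheaper by fitting $m$ weighted draws
in place of all $n$ observations. The main theorem of Mittal and
Chauhan~\cite[Theorem~4.6]{mc} says that the resulting Huber-Lasso has the error
rate of an ordinary sample of size $m$.

The difficult step is a lower bound on the curvature of the loss in all
directions of a cone, from only $m\gtrsim s\log p$ draws. This step is sketched
in~\cite[Lemma~4.5]{mc}, but that lemma asserts quadratic growth on an unbounded
cone, which a Lipschitz loss cannot have. A second difficulty is that the drawn
observations are dependent, because indices repeat and the sampling
probabilities are computed from the data. We resolve the first difficulty by
averaging finitely many scalar inequalities, and the second by random thinning.

\paragraph{Related work.}
\emph{Lipschitz losses.}
For independent observations the rate is well known. The simplest complete
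route we know is van de Geer's~\cite{vdg,bvdg}. It controls the supremum of the
loss process by symmetrization, contraction and concentration, then applies a
margin condition and localizes the estimator by convexity. Alquier, Cottet \&
Lecu\'e~\cite{acl} and Chinot, Lecu\'e \& Lerasle~\cite{cll} use Gaussian mean
widths and a Bernstein condition, and already dispense with noise moments.
Dedieu~\cite{dedieu} uses coverings, with an $\ell_1$ side constraint and further
growth conditions.

\emph{Huber regression.}
Sun, Zhou \& Fan~\cite{szf} and Pan, Sun \& Zhou~\cite{psz} prove local
restricted strong convexity with empirical-process inequalities and then
localize. From them we take the use of gradient differences and the restriction
to observations with small noise. The cone argument is
standard~\cite{brt,nrwy}.

\emph{Sparsification.}
Maurey's method~\cite{pisier} was applied to restricted eigenvalues by Rudelson
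\& Zhou~\cite{rz}, Oliveira~\cite{oliveira} and Lecu\'e \&
Mendelson~\cite{lm}. These are the closest precedents for
Lemma~\ref{lem:curv}. They transfer a uniform bound on sparse vectors through a
quadratic form, which requires an additional upper bound on the empirical
design. We transfer through an affine function, so no such remainder arises.
Carmon, Livni \& Yehudayoff~\cite{cly} combine first-order inequalities with a
net in a related way for convex risk minimization.

\emph{Importance sampling.}
Viewing importance weights as averaged accept-reject decisions is a familiar
Monte Carlo idea~\cite{cr,chen}. Lemma~\ref{lem:dev} combines it with Jensen's
inequality.

\paragraph{Contributions.}
\begin{enumerate}\setlength\itemsep{1pt}
\item A curvature bound from finitely many scalar inequalities
(Lemma~\ref{lem:curv}). It replaces the empirical-process and localization steps
above and gives the rate directly (Theorem~\ref{thm:main}).
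\item A Hoeffding inequality for adaptive sampling with replacement
(Lemma~\ref{lem:dev}). For independent observations, the setting of the earlier
proofs, this step reduces to the usual Hoeffding inequality.
\item Counterexamples showing that both corrections to the printed statement
are needed (Propositions~\ref{prop:re} and~\ref{prop:delta}).
\end{enumerate}

\section{Problem Statement}

Let $(x_i,\varepsilon_i)_{i=1}^n$ be independent copies of
$(x,\varepsilon)\in\R^p\times\R$, and let
\[
  y_i=x_i^\top\ts+\varepsilon_i,\qquad
  S=\operatorname{supp}(\ts),\qquad |S|\le s,\qquad s\ge1 .
\]
The task is to estimate $\ts$ from a subsample of size $m\le n$. Write
$\Sigma=\E[xx^\top]$ and $\cC(S)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$.

We call $Z$ \emph{$\sigma$-sub-Gaussian} if $\E e^{tZ}\le e^{t^2\sigma^2/2}$ for
all real $t$. Expanding at $t=0$ gives $\E Z=0$ and $\E Z^2\le\sigma^2$.
Integrating the Chernoff tail bound gives $\E Z^4\le16\sigma^4$.

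\section{Theoretical Analysis}

\subsection{Estimator and Assumptions}

\paragraph{Huber loss and estimator.}
For $\tau>0$ put $\psi_\tau(a)=\max\{-\tau,\min\{a,\tau\}\}$ and
$\rho_\tau(a)=\int_0^a\psi_\tau$. Given the data and a probability vector $q$,
the indices $I_1,\dots,I_m$ are drawn independently from $q$. Define
\[
  \hP f=\frac1m\sum_{j=1}^m\frac{f(x_{I_j},\varepsilon_{I_j})}{nq_{I_j}},
  \qquad
  \hL(\theta)=\hP\rho_\tau\bigl(\varepsilon-x^\top(\theta-\ts)\bigr),
  \qquad
  \hth\in\arg\min_\theta\{\hL(\theta)+\lambda\|\theta\|_1\}.
\]

\begin{assumption}[Sub-Gaussian design]\label{a:design}
$x^\top v$ is $K\|v\|_2$-sub-Gaussian for every $v\in\R^p$.
\end{assumption}

This follows, with the same $K$, from the mean-zero and $\psi_2$-norm conditions
of~\cite{mc}.\footnote{By scaling, suppose $\E Z=0$ and $\E e^{Z^2}\le2$. Take
expectations in
$e^{tZ}-1-tZ\le(e^{|tZ|/\sqrt2}-1)^2\le(e^{t^2/2}-1)(e^{Z^2}-1)$.
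The first inequality compares Taylor coefficients, using $2^k-2\ge2^{k/2}$ for
$k\ge2$. The second is Cauchy--Schwarz for the exponential series.
See~\cite{lz} for the sharp constant.}

\begin{assumption}[Restricted eigenvalue]\label{a:re}
$v^\top\Sigma v\ge\kappa_\Sigma\|v\|_2^2$ for all $v\in\cC(S)$, where
$0<\kappa_\Sigma\le K^2$.
\end{assumption}

The model of~\cite{mc} has $\lambda_{\min}(\Sigma)>0$, so every design allowed
there satisfies this assumption, for example with
$\kappa_\Sigma=\lambda_{\min}(\Sigma)$. However, \cite{mc} defines $\kappa_\Sigma$
over $2s$-sparse vectors only. Taking it over the cone is our first correction.

\begin{assumption}[Noise]\label{a:noise}
$\varepsilon$ is independent of $x$, and
$\Prob(|\varepsilon|\le\tau/2)\ge\pi_0>0$.
\end{assumption}

\begin{assumption}[Sampling probabilities]\label{a:q}
$q_i\ge c_0/n$ for all $i$, for a constant $c_0\in(0,1]$. The vector $q$ may
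depend on all the data and on auxiliary randomness.
\end{assumption}

We do not need the conditions $\E\varepsilon=0$, $\E\varepsilon^2<\infty$ and
$q_i\le C_0/n$ of~\cite{mc}.

\paragraph{Parameters.}
Fix $\delta\in(0,1)$. With $\lambda$ and $\kappa$ as in~\cite{mc}, set
\begin{equation}\label{eq:par}
  \ell=\log\frac{2p}{\delta},\quad
  \lambda=\frac{4\tau K}{c_0}\sqrt{\frac{2\ell}{m}},\quad
  \kappa=\frac{\pi_0\kappa_\Sigma}{4},\quad
  \mu=\frac{K^2}{\kappa_\Sigma},\quad
  \eta=\Bigl(1+\frac nm\Bigr)^{-\sqrt m/3}.
\end{equation}
The sample-size condition is
\begin{equation}\label{eq:size}
  m\ge c\,c_0^{-2}s\,\ell,\qquad c=2^{36}\mu^5/\pi_0^2 .
\end{equation}
Since $C_0\ge1$, this follows from the condition $m\ge c(C_0/c_0)^2s\ell$
of~\cite{mc}, where $c$ is left unspecified. We have not optimized $c$.

\subsection{Theory-Algorithm Bridge}

The adaptive importance sampler of~\cite{mc} mixes data-dependent probabilities
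with the uniform law, giving the latter weight $\alpha$. Each round therefore
satisfies Assumption~\ref{a:q} with $c_0=\alpha$, the earlier rounds being
auxiliary randomness. Our result applies to any given round, provided its draws
are made with replacement and its loss is normalized as $\hL$.

\subsection{Key Lemmas}

\begin{lemma}[Scalar deviation bound]\label{lem:dev}
Under Assumption~\ref{a:q} there is an event $\cE$ with $\Prob(\cE^c)\le\eta$
such that, for every fixed $\sigma$-sub-Gaussian $f(x,\varepsilon)$ and every
$h>0$,
\[
  \Prob\Bigl(\cE\cap\Bigl\{\hP f>\frac{2\sigma}{c_0}\sqrt{\frac{2h}{m}}\Bigr\}\Bigr)
  \le e^{-h}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1 (Thinning).}
Keep draw $j$ with probability $\beta_j=c_0/(nq_{I_j})\le1$, using independent
coins. Let $M_i$ count the kept draws equal to $i$. Given the data and $q$, each
draw independently equals $i$ and is kept with probability $c_0/n$. Hence
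$(M_i)$ is independent of the data, and for every $t$,
\[
  \E\exp\Bigl(t\sum_iM_if(x_i,\varepsilon_i)-\frac{t^2\sigma^2}{2}\sum_iM_i^2\Bigr)\le1 .
\]
Averaged over the coins, the two sums become $c_0m\hP f$ and $V_m$, where
\[
  V_k=\sum_{j\le k}(\beta_j+2Y_j),\qquad
  Y_k=\beta_k\sum_{j<k}\beta_j\one_{I_j=I_k}.
\]
Put $\cE=\{V_m\le4m\}$. Jensen's inequality over the coins gives
$\E[\one_{\cE}\,e^{tc_0m\hP f}]\le e^{2mt^2\sigma^2}$. Markov's inequality,
optimized over $t>0$, gives the stated bound.

\textit{Step 2 (Repeated indices).}
Condition on the data and $q$. Using $q_{I_k}\beta_k=c_0/n$ and $\beta_j\le1$,
\[
  \E[Y_k\mid I_1,\dots,I_{k-1}]\le\frac{k-1}{n},\qquad
  Y_k^2\le\sum_i\Bigl(\sum_{j<k}\beta_j\one_{I_j=i}\Bigr)^2\le V_{k-1}.
\]
Let $U_k=\min\{1,Y_k/(2\sqrt m)\}$. On $\cE^c$, the truncation is inactive up to
and including the first $k$ with $V_k>4m$. For that $k$ we have
$2\sum_{j\le k}Y_j>3m$, so $\sum_{j\le m}U_j>3\sqrt m/4$.
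Put $a=1+n/m\ge2$. By convexity $a^{U_k}\le1+(n/m)U_k$, so successive
conditioning gives $\E a^{\sum_kU_k}\le e^{\sqrt m/4}$. Markov's inequality and
$e\le a^{5/3}$ yield $\Prob(\cE^c)\le(e/a^3)^{\sqrt m/4}\le\eta$.
\end{proof}

\begin{lemma}[Score bound]\label{lem:score}
Under Assumptions~\ref{a:design}--\ref{a:q},
$\|\nabla\hL(\ts)\|_\infty\le\lambda/2$ on $\cE$, apart from an event of
probability at most $\delta$.
\end{lemma}

\begin{proof}
Conditioning on $\varepsilon$ shows that the $2p$ functions
$\pm\psi_\tau(\varepsilon)\,x^\top e_k$ are $\tau K$-sub-Gaussian. Apply
Lemma~\ref{lem:dev} to each with $h=\ell$.
\end{proof}

For the curvature bound put $G=\one_{|\varepsilon|\le\tau/2}$, $b=64\mu K$ and
$N=\lceil128\mu s\rceil$. Substituting~\eqref{eq:par} and $N\le129\mu s$ shows
that~\eqref{eq:size} implies
\begin{equation}\label{eq:small}
  12\,b\sqrt N\,\lambda\le\kappa\tau .
\end{equation}

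\begin{lemma}[Curvature]\label{lem:curv}
Under Assumptions~\ref{a:design}--\ref{a:q} and~\eqref{eq:size}, the following
holds on $\cE$, apart from an event of probability at most $\delta/2$:
\[
  Q(v):=\hP\bigl[G\min\{(x^\top v)^2,\,2b|x^\top v|\}\bigr]\ge\kappa
  \qquad\text{for all unit vectors }v\in\cC(S).
\]
\end{lemma}

\begin{proof}
\textit{Step 1 (Affine minorants).}
For real $a,t$ we have
$\psi_b(a)(2t-a)\le2t\psi_b(a)-\psi_b(a)^2\le\min\{t^2,2b|t|\}$. Hence, for all
$u,v\in\R^p$,
\[
  Q(v)\ge\hP f_{u,v},\qquad f_{u,v}:=G\,\psi_b(x^\top u)\,x^\top(2v-u),
\]
and $f_{u,v}$ is affine in $v$.

\textit{Step 2 (Union bound).}
Let $\cN$ be the set of averages of $N$ vectors from
$\{\pm4\sqrt s\,e_k:k\le p\}$, with repetition allowed. Then $|\cN|\le(2p)^N$.
For $f=f_{u,w}$ we have $|f|\le b|x^\top(2w-u)|$, so
\[
  \E e^{t(\E f-f)}\le\E e^{tf}\,\E e^{-tf}\le(\E\cosh tf)^2
  \le e^{t^2b^2K^2\|2w-u\|_2^2}.
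\]
Apply Lemma~\ref{lem:dev} to $\E f-f$ with $\sigma=2bK\|2w-u\|_2$ and $h=4N\ell$.
The deviation there equals $2b\sqrt N(\lambda/\tau)\|2w-u\|_2$. By~\eqref{eq:small},
\begin{equation}\label{eq:finite}
  \hP f_{u,w}\ge(\hP1)\,\E f_{u,w}-\frac\kappa6\|2w-u\|_2
  \qquad\text{for all }u,w\in\cN
\end{equation}
on $\cE$, apart from an event of probability at most
$(2p)^{2N}e^{-4N\ell}\le\delta/4$. Given the data and $q$, the number $\hP1$ is an
average of $m$ independent variables in $[0,1/c_0]$ with mean one. By Hoeffding's
inequality, $\Prob(\hP1<1/2)\le e^{-mc_0^2/2}\le\delta/4$. Fix an outcome
satisfying~\eqref{eq:finite} and $\hP1\ge1/2$.

\textit{Step 3 (Averaging).}
A unit vector $v\in\cC(S)$ has $\|v\|_1\le4\sqrt s$, so it is the mean of a
distribution on $\{\pm4\sqrt s\,e_k\}$. The average $W\in\cN$ of $N$ independent
draws from this distribution satisfies
\[
  \E_WW=v,\qquad \E_W\|W-v\|_2^2\le\frac{16s}{N}\le\frac1{8\mu}\le\frac18 .
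\]
In particular, some $u\in\cN$ has $\|u-v\|_2^2\le1/(8\mu)$. For this $u$ the
triangle inequality gives $\|u\|_2\le2$, $\|2v-u\|_2\le2$ and
$\E_W\|2W-u\|_2\le3$. Put $w=W$ in~\eqref{eq:finite} and average. Since
$\E_Wf_{u,W}=f_{u,v}$,
\begin{equation}\label{eq:avg}
  Q(v)\ge\hP f_{u,v}\ge(\hP1)\,\E f_{u,v}-\kappa/2 .
\end{equation}
It remains to bound $\E f_{u,v}$. By $|a-\psi_b(a)|\le a^2/(4b)$ and
Cauchy--Schwarz,
\begin{align*}
  \E\bigl[\psi_b(x^\top u)\,x^\top(2v-u)\bigr]
  &\ge v^\top\Sigma v-(u-v)^\top\Sigma(u-v)
     -\frac{\E\bigl[(x^\top u)^2|x^\top(2v-u)|\bigr]}{4b}\\
  &\ge\kappa_\Sigma-\frac{K^2}{8\mu}-\frac{16K^2\cdot2K}{4b}
   =\frac34\kappa_\Sigma .
\end{align*}
As $G$ is independent of $x$, we get $\E f_{u,v}\ge\frac34\pi_0\kappa_\Sigma=3\kappa$.
Thus~\eqref{eq:avg} gives $Q(v)\ge3\kappa/2-\kappa/2=\kappa$.
\end{proof}

\subsection{Main Rate}

\begin{theorem}[Finite-sample rate]\label{thm:main}
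Under Assumptions~\ref{a:design}--\ref{a:q}, let $\lambda$ be given
by~\eqref{eq:par} and let $m\le n$ satisfy~\eqref{eq:size}. With probability at
least $1-\frac32\delta-\eta$, every minimizer satisfies
\[
  \|\hth-\ts\|_2\le\frac{3\lambda\sqrt s}{2\kappa}
  =\frac{6\tau K}{c_0\kappa}\sqrt{\frac{2s\log(2p/\delta)}{m}} .
\]
In particular, if $\delta\ge2\eta$, then $\|\hth-\ts\|_2\le12\lambda\sqrt s/\kappa$
with probability at least $1-2\delta$.
\end{theorem}

\begin{proof}
The conclusions of Lemmas~\ref{lem:score} and~\ref{lem:curv} hold together with
the stated probability. Suppose that $\Delta=\hth-\ts\ne0$, and write $\Delta=rv$
with $r=\|\Delta\|_2$. Let
\[
  D=\langle\nabla\hL(\hth)-\nabla\hL(\ts),v\rangle
   =\hP\bigl[\bigl(\psi_\tau(\varepsilon)-\psi_\tau(\varepsilon-r\,x^\top v)\bigr)x^\top v\bigr]\ge0 .
\]
By optimality, $-\nabla\hL(\hth)$ is a subgradient of $\lambda\|\cdot\|_1$ at
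$\hth$. Therefore
\[
  \langle\nabla\hL(\hth),\Delta\rangle\le\lambda(\|\ts\|_1-\|\hth\|_1)
  \le\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
\]
Dividing by $r$ and using Lemma~\ref{lem:score},
\[
  0\le D\le\frac\lambda2\bigl(3\|v_S\|_1-\|v_{S^c}\|_1\bigr)\le\frac32\lambda\sqrt s .
\]
In particular $v\in\cC(S)$. The function $\psi_\tau$ is nondecreasing and has
slope one on $[-\tau,\tau]$, so for every real $t$,
\[
  \bigl(\psi_\tau(\varepsilon)-\psi_\tau(\varepsilon-rt)\bigr)t
  \ge G\min\Bigl\{rt^2,\frac{\tau|t|}{2}\Bigr\}
  \ge\min\Bigl\{r,\frac{\tau}{4b}\Bigr\}\,G\min\{t^2,2b|t|\}.
\]
Lemma~\ref{lem:curv} now gives
$\kappa\min\{r,\tau/(4b)\}\le D\le\frac32\lambda\sqrt s$. By~\eqref{eq:small},
$\kappa\tau/(4b)\ge3\lambda\sqrt N>\frac32\lambda\sqrt s$. The minimum must
therefore be $r$, which proves the bound.
\end{proof}

\begin{remark}
The condition $\delta\ge2\eta$ is our second correction. It admits every
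$\delta\ge2^{1-\sqrt m/3}$, does not involve $p$, and disappears as $n\to\infty$
with $m$ fixed. Also, since $3/2=12/8$, the bound printed in~\cite{mc} holds with
its own $2s$-sparse constant whenever the cone constant is at least one eighth
of it.
\end{remark}

\subsection{Necessity of the Corrections}

Nothing in this subsection is used in the proof above. Both counterexamples
satisfy every assumption of~\cite[Theorem~4.6]{mc}, with $\tau=1$, uniform $q$ and
$c_0=C_0=1$. They apply whatever the value of $c$.

\begin{proposition}[Sparse eigenvalues do not suffice]\label{prop:re}
If $\kappa_\Sigma$ is defined over $2s$-sparse vectors, there is a fixed design
such that, for every $m,n,\delta$ and a suitable $\ts$,
$\|\hth-\ts\|_2>12\lambda\sqrt s/\kappa$ almost surely.
\end{proposition}

\begin{proof}
Let $\zeta_1,\zeta_2,\zeta_3$ be independent uniform signs, $\gamma=1/100$, and
$x=(\gamma\zeta_1+(\zeta_2+\zeta_3)/4,\ \zeta_2,\ \zeta_3)$. Take $s=1$,
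$\varepsilon=0$ and $\pi_0=1$. The matrix $\Sigma$ is positive definite. Each of
its $2\times2$ principal submatrices is the identity or dominates
$\bigl(\begin{smallmatrix}1/8&1/4\\1/4&1\end{smallmatrix}\bigr)$, whose least
eigenvalue is at least $\det/\operatorname{tr}=1/18$. With $\kappa_\Sigma=1/18$
the claimed bound is $864\lambda$.

Let $\ts=te_1$ with $t=\lambda/(2\gamma^2)$. The objective at $(0,t/4,t/4)$ is at
most $\gamma^2t^2/2+\lambda t/2=3\lambda t/4$. Hence $\|\hth\|_1\le3t/4$, and the
error is at least $t/4=1250\lambda$.
\end{proof}

\begin{proposition}[Repeated indices limit the confidence]\label{prop:delta}
Let $p=s=1$, $\ts=0$ and $n=m^2$, with $x,\varepsilon$ independent standard
normal. For all large $m$ there is a $\delta=n^{-\Theta(\sqrt m)}$ such that
$\Prob(|\hth|>12\lambda/\kappa)>2\delta$, although $m/\ell\to\infty$.
\end{proposition}

\begin{proof}
Take $K=2$, $\kappa_\Sigma=1$ and $\pi_0=1/3$. The claimed radius is
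$r=144\lambda=A\sqrt{\ell/m}$, with $A=1152\sqrt2$. Set
$k=\lceil11A\sqrt m\rceil$ and $\delta=2n^{-4k}$, so that $\ell=4k\log n$, and let
$T=\sqrt\ell/2$. As $m\to\infty$ we have $r\to0$ and $T\to\infty$.

For large $m$, the event
$F=\{I_1=\dots=I_k=1,\ x_1\in[T,T+1],\ \varepsilon_1\in[T,T+1]\}$ has probability
at least $n^{-k}e^{-2T^2}=e^{-3\ell/4}$. On $F$ we have
$\psi_\tau(\varepsilon_1-rx_1)x_1\ge T$. The variable
\[
  R(r)=\frac1m\sum_{j>k,\ I_j\ne1}\psi_\tau(\varepsilon_{I_j}-rx_{I_j})\,x_{I_j}
\]
is independent of $F$. Since $\E R(0)^2\le1/m+1/n\le r^2$ and
$\E|R(r)-R(0)|\le r$, Markov's inequality gives $\Prob(|R(r)|\le4r)\ge1/2$. When
both events occur, the derivative of the convex objective at $r$ is at most
$\lambda+4r-kT/m\le5r-\frac{11}2r<0$. Thus $\hth>r$ with probability at least
$\frac12e^{-3\ell/4}>4e^{-\ell}=2\delta$.
\end{proof}

\begin{remark}
For $n=m^2$ we have $\eta\le n^{-\sqrt m/6}$, so the threshold in
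Theorem~\ref{thm:main} is sharp there up to the constant in the exponent.
Some dependence of $c$ on $\mu$ is also unavoidable. If $p=\tau=1$, $q$ is
uniform and $x=\pm\sqrt{\kappa_\Sigma}$, then $\hL$ is
$\sqrt{\kappa_\Sigma}$-Lipschitz. Hence $\hth=0$ for every $\ts$ whenever
$m<32\mu\ell$.
\end{remark}

\section{Conclusion}

The rate of the subsampled Huber-Lasso follows from one scalar deviation bound,
applied to finitely many functions that are each a bounded factor times a linear
form. Coordinate functions control the score. Affine minorants at Maurey points
control the curvature, and averaging extends that control to the whole cone.

\paragraph{Future directions.}
The factor $\mu^5$ in~\eqref{eq:size} is unlikely to be optimal, and it would be
useful to reduce it without lengthening the proof. We have treated only the main
rate. The claims of~\cite{mc} on stratified aggregation, contamination, mixing
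and de-biasing require separate arguments.

\end{document}
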